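# The Optimal Memory for Streaming Kernel Density Estimation with Finite-Range LSH Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose sketches for kernel density estimation need memory at least proportional to $1/\mu$ to answer queries of density $\mu$. Coleman and Shrivastava proposed that kernels defined by a locality sensitive hash of finite range are inherently easier to sketch. We determine how much easier. For every hash range $R$, power $p$, density $\mu$ and error $\epsilon$, we find the optimal worst-case memory up to polylogarithmic factors. It equals $M/\epsilon^2$ for an explicit function $M(R,p,\mu)$. Binary hashes have $M=\min\{2^p,1/\mu\}$. For $R\ge3$ and $p\ge2$, small densities cost $M=\sqrt{(R-2)^p/\mu}$. For $R\ge3$ and $p=1$, finite range gives no saving. The upper bound takes one pass and does not depend on the dimension, while the lower bound holds even for offline algorithms. For even $p$, we also give a simple linear sketch that supports deletions and replaces the worst-case RACE factor $R^p/\mu$ by its square root.

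## 1 Introduction

A kernel density estimate (KDE) measures how similar a query is to a dataset. Small values are often the ones of interest, since they identify outliers and rare classes. They are also the most expensive to approximate. A uniform sample needs about $1/\mu$ points to detect a density of $\mu$.

The RACE sketch of Coleman and Shrivastava [1] replaces stored points by counters. It applies when the kernel is the collision probability of a locality sensitive hash (LSH). By comparing two upper bounds and running experiments, they concluded that hashes with finite range give easier kernels. They did not prove a lower bound, and their finite-range upper bound still grows like $1/\mu$ in the worst case. This leaves open whether the range affects the problem itself or only one algorithm for it.

**Formal Description of the Problem.** Let $\mathcal H$ be a distribution over hash functions with values in $[R]=\{1,\dots,R\}$, where $R\ge2$. For an integer $p\ge1$ and a dataset $\mathcal D$ of $N$ items, put
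$$k(x,q)=\Pr_{h\sim\mathcal H}[h(x)=h(q)],\qquad K(q)=\frac1N\sum_{x\in\mathcal D}k^p(x,q).$$
An *$(\epsilon,\mu)$-sketch* returns, for each fixed query $q$, an estimate with
$$|\widehat K(q)-K(q)|\le\epsilon\max\{K(q),\mu\}$$
with probability at least $2/3$. Thus it has relative error $\epsilon$ whenever $K(q)\ge\mu$. As in [1], shared randomness, including the hash functions, is not counted as memory. Streaming algorithms know a polynomial upper bound on $N$.

Write $\beta=\mu^{1/p}$ and $\beta_0=\frac1R\cdot\frac{\sqrt R-\sqrt2}{\sqrt R+\sqrt2}$. Define the concave function
$$a_R(\beta)=\begin{cases}\sqrt{(R-2)\beta},&\beta\le\beta_0,\\[2pt] \frac{R+\sqrt{2R}}2\,\beta+\frac{1-\sqrt{2/R}}2,&\beta_0\le\beta\le1/R,\\[2pt] 1,&\beta\ge1/R,\end{cases}$$
and set
$$M(R,p,\mu)=\begin{cases}1/\mu,&p=1\text{ and }R\ge3,\\ a_R(\beta)^p/\mu,&\text{otherwise.}\end{cases}\tag{1}$$
We prove that the optimal memory is $M/\epsilon^2$ bits, up to a power of $\log\frac N{\epsilon\mu}$. The exponent of this logarithm and all constants are absolute, so no exponential dependence on $p$ is hidden. For fixed $R$ and $p$, the dependence on the density therefore takes one of three forms: polylogarithmic, $\mu^{-1/2}$, or $\mu^{-1}$.

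### 1.1 Applications

**Outlier Scores.** The angular kernel has $R=2$ and is used for anomaly detection [2]. Our sketch gives relative-error scores in $\widetilde O(2^p/\epsilon^2)$ bits, and this is optimal for that kernel once $\mu\le2^{-p}$. For categorical records or aligned sequences over $R$ symbols, the fraction of matching positions is an LSH kernel of range $R$. Formula (1) is tight for its powers in high dimension.

**Polynomial Kernels.** For data and queries in $[0,1]^d$, choose a random coordinate $j$ and independent uniform thresholds $t,t'$. Hash a data point to 3 if $x_j>t$ and to 1 otherwise. Hash a query to 3 if $q_j>t'$ and to 2 otherwise. Treating data and queries as separate parts of the domain, this is a family of range 3 with collision probability $\langle x,q\rangle/d$. Hence $(\langle x,q\rangle/d)^p$ has a sketch of $\widetilde O(\epsilon^{-2}\mu^{-1/2})$ bits for $p\ge2$ and $\mu\le30^{-p}$. Our hard instance for these parameters has this form, so the bound is tight.

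### 1.2 Related Work

| Method | Memory, omitting logarithms | Comments |
|---|---|---|
| Sampling and hashing [4, 5] | $\epsilon^{-2}\mu^{-1}$ points | Stores data points |
| Coresets [6] | $\sqrt d\,\epsilon^{-1}\mu^{-1}$ points | Correct for all queries at once |
| Rehashed RACE [1] | $\epsilon^{-2}\mu^{-2}$ counters | Linear |
| Finite-range RACE [1] | $\epsilon^{-2}R^p/\mu$ counters | Linear, worst case of their bound |
| Theorem 2 | $\epsilon^{-2}\min\{\sqrt{R^p/\mu},1/\mu\}$ counters | Linear, even $p$ |
| Theorem 1 | $\epsilon^{-2}M(R,p,\mu)$ bits | One pass, optimal |

**Sampling and Hashing.** Hashing-based estimators [3] reduce the query time to about $\mu^{-1/2}$. Backurs, Indyk and Wagner [5] reduce their memory to that of sampling by using a separate sample for each table. We use the same idea when $M=1/\mu$. Chen et al. [19] study streaming space bounds for the exponential kernel of attention, in terms of the dimension and radius of the data.

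**Coresets.** We sample each point according to the largest share of the density it can contribute, following Langberg and Schulman [8]. When $R=2$, the KDE is a sum of $p$th powers of Hamming distances to the complemented query. Coresets for such power means are known, with a factor $2^{O(p)}$ and no density threshold [9]. In this case our contribution is the exact base 2 and the dimension-free bit bound. The underlying geometric inequality is the one behind the factor $\sqrt2$ for farthest neighbors [10].

**Subspace Sketches.** Once finitely many hashes are fixed, $K$ is the $p$th power of the $\ell_p$ norm of a linear function of the one-hot encoded query. Li, Wang and Woodruff [11] study sketches for such norms. For constant $p\ge2$ and $\epsilon$, combining such sketches with Lemma 3 below already gives an offline bound of about $\sqrt{R^p/\mu}$. That route loses a factor $(p\log N/\epsilon)^{\Theta(p)}$, which can exceed $M$ itself. It gives neither the $\epsilon^{-2}$ dependence nor the function $a_R$.

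**Other Techniques.** Our linear sketch combines RACE with the random signs of [13, 14]. We also use buffer compaction [7], a potential argument in the spirit of online row sampling [16], and multilevel Monte Carlo [17]. The majority encoding in the lower bound comes from [15]. Indexed versions of that gap problem appear in [12].

## 2 Background

### 2.1 LSH Kernels

Concatenating $p$ independent hashes gives range $R^p$ and collision probability $k^p$. Signed random projections have $R=2$ and $k(x,q)=1-\theta(x,q)/\pi$, where $\theta$ is the angle. Sampling a coordinate of a string in $[R]^d$ gives the *Hamming similarity*. Our upper bounds use no property of $\mathcal H$ other than its range.

### 2.2 The RACE Sketch

Each row of RACE is a histogram of the data under a concatenated hash. A query reads its own bucket in each row. The finite-range bound of [1] is
$$O\big(R^p(\widetilde K/K)^2\epsilon^{-2}\big)\text{ counters},\qquad \widetilde K=\frac1N\sum_xk^{p/2}(x,q).$$
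The Cauchy–Schwarz inequality gives $\widetilde K^2\le K$, with equality when all collision probabilities agree. This yields the entry in the table above.

### 2.3 Standard Tools

We use three standard facts.

* The median of $O(\log\frac1\delta)$ independent sketches fails with probability at most $\delta$.
* Fix $N$ vectors and $0<\tau\le1/2$. A random sign matrix with $m=O(\tau^{-2}\log 2N)$ rows, scaled by $m^{-1/2}$, preserves all their squared norms within $1\pm\tau$ with probability $0.99$ [18].
* If each of $n$ independent uniform bits can be recovered with probability $2/3$ from a message and independent shared randomness, then the message has $\Omega(n)$ bits. This follows from Fano's inequality.

## 3 Kernel Density Estimation with Finite-Range Hashes

Our first sketch is a small change to RACE. It assumes that items have distinct identifiers and that a deletion presents the identifier used at insertion. Distinct points can serve as their own identifiers.

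> **Algorithm 1: Signed RACE, for even $p$ (one repetition)**
>
> **Initialize.** Let $L=\lceil\mu^{-1/2}\rceil$ and $W=\min\{R^{p/2},L\}$. Create a zero array $A$ with $2L$ rows and $W$ columns. Row $l$ has a concatenation $g_l$ of $p/2$ hashes, random signs $\sigma_l$ on the values of $g_l$, and a map $\pi_l$ from those values to $[W]$. The map is a bijection if $W=R^{p/2}$ and is uniformly random otherwise. Each identifier has a random sign $\xi_x$, shared by all rows.
>
> **Insert $x$.** For each $l$, add $\xi_x\sigma_l(g_l(x))$ to $A[l,\pi_l(g_l(x))]$. To delete, subtract the same values. Keep a count $N$.
>
> **Query $q$.** Read $\sigma_l(g_l(q))A[l,\pi_l(g_l(q))]$ from each row. Let $U$ and $V$ be the means of the first and last $L$ readings. Return $UV/N$.

**Intuition.** Each half of the array estimates a signed sum of $k^{p/2}$. It only needs to resolve values of order $\sqrt\mu$. Multiplying the two halves restores the power $p$, and the signs cancel the cross terms.

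The exact formula has a different explanation. Suppose that every point has its own query, with which it collides with probability $a$, while all other points collide with that query with probability $\beta$. Each point is then visible above the background as long as there are at most $(a/\beta)^p$ points, and a sketch must remember all of them. The largest possible $a$ is $a_R(\beta)$. At low density, the best strategy reserves one symbol for the data and one for the queries. Only $R-2$ symbols remain to create collisions, and a binary hash has none left.

The optimal sketches turn this limit into a sampling rule. Among many points, some can never contribute much more than $M$ times the average, and these can be sampled safely. The main difficulty is to recognize them in one pass while spending only polylogarithmically many bits per sample on average.

## 4 Theory

Throughout, $\Lambda=\log_2\frac N{\epsilon\mu}$, and $C$ denotes an absolute constant that may change between statements.

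**Theorem 1 (Optimal Memory).** *Let $R\ge2$, $p\ge1$, $0<\epsilon\le1/100$ and $0<\mu\le1/4$. Let $M$ be given by (1).*

1. *Every hash family of range $R$ has a one-pass $(\epsilon,\mu)$-sketch for insertion streams that uses $O(M\epsilon^{-2}\Lambda^C)$ bits.*
2. *For Hamming similarity on $[R]^d$ with $d$ sufficiently large, every $(\epsilon,\mu)$-sketch needs $\Omega(M\epsilon^{-2})$ bits. This holds for offline algorithms, with $N\le\lceil M\rceil$, and under the promise $K(q)\ge\mu$. For $R=2$ it also holds for the angular kernel.*

We begin with Algorithm 1 in Section 4.1. Sections 4.2–4.4 prove part 1, and Section 4.5 proves part 2.

### 4.1 Signed RACE

**Theorem 2 (Signed RACE Memory Bound).** *For even $p$, the mean of $O(\epsilon^{-2})$ independent repetitions of Algorithm 1 is a linear $(\epsilon,\mu)$-sketch with*
$$O\big(\epsilon^{-2}\min\{\sqrt{R^p/\mu},\,1/\mu\}\big)$$
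*counters. An update or query touches $O(\epsilon^{-2}\mu^{-1/2})$ counters. The range $R$ may be infinite.*

*Proof.* Let $y_x=k^{p/2}(x,q)$. In the reading from one row, the coefficient of $\xi_x$ has mean $y_x$ and second moment at most $y_x+1/L$. Hence $U=\sum_x\xi_xu_x$ and $V=\sum_x\xi_xv_x$, where the vectors $u,v,\xi$ are independent, $u$ and $v$ have the same law, and
$$\mathbb Eu_x=y_x,\qquad \mathbb Eu_x^2\le y_x^2+y_x\sqrt\mu+\mu.$$
It follows that $\mathbb E[UV]=\sum_xy_x^2=NK$. Since $\frac1N\sum_xy_x\le\sqrt K$, we also have $\mathbb E\|u\|^2\le3N\max\{K,\mu\}$. Expanding in the signs gives
$$\mathbb E_\xi(UV)^2\le\|u\|^2\|v\|^2+2\langle u,v\rangle^2\le3\|u\|^2\|v\|^2.$$
Thus $\operatorname{var}(UV/N)\le27\max\{K,\mu\}^2$, and Chebyshev's inequality finishes the proof. ∎

### 4.2 Reductions

**The Case $M=1/\mu$.** Maintain $T=O(\epsilon^{-2}\mu^{-1})$ independent reservoir samples of size one. Give each reservoir its own concatenation of $p$ hashes, followed by a random map to $W=\lceil10/(\epsilon\mu)\rceil$ values. Store only the final value for the sampled point. It matches the value of $q$ with probability $K+(1-K)/W$. The fraction of matches has bias at most $\epsilon\mu/10$ and variance at most $(K+1/W)/T$. This proves part 1 when $\beta\ge1/R$, and when $p=1$ and $R\ge3$.

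For the rest of the upper bound, assume that $\beta<1/R$, and that $R=2$ or $p\ge2$. Write $a=a_R(\beta)$, so that $M=(a/\beta)^p$. Both $p$ and $\log_2R$ are at most $\Lambda$. It suffices to obtain error $O(\epsilon)\max\{K,\mu\}$ and then rescale $\epsilon$.

**Lemma 3 (Reduction to Strings).** *Replace every point and the query by its string of values under $n=O(p^2\Lambda/(\beta\epsilon^2))$ independent hashes. With probability $0.99$, the density under Hamming similarity differs from $K(q)$ by $O(\epsilon)\max\{K(q),\mu\}$.*

*Proof.* Let $z=k(x,q)$ and let $z'$ be the Hamming similarity of the strings. By Chernoff's bound and a union bound, $|z'-z|\le(\epsilon/p)\max\{z,\beta\}$ for all $x\in\mathcal D$ with probability $0.99$. Then $|z'^p-z^p|\le e\epsilon(z^p+\mu)$. Average over $x$. ∎

We may therefore work in $[R]^n$, generating coordinates when they are needed. Fix the query. Write $z_x$ for the fraction of coordinates on which $x$ matches it, and put
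$$F=\sum_xz_x^p,\qquad F_*=\max\{F,N\mu\}.$$
Our goal is to estimate $F$ within $O(\epsilon)F_*$.

We use the tangent to $a_R$ at $\beta$, whose slope and intercept are
$$\lambda=\max\left\{\frac{R+\sqrt{2R}}2,\ \frac12\sqrt{\frac{R-2}\beta}\right\},\qquad c=\frac{R-2}{4\lambda}.$$
The second term attains the maximum exactly when $\beta\le\beta_0$. Substitution gives
$$a=\lambda\beta+c,\qquad c\le\lambda\beta,\qquad 2\le\lambda\le1/\beta,\qquad a^2\ge4\lambda\beta c=(R-2)\beta.\tag{2}$$
In particular, for every $b\ge0$,
$$\lambda b+c\le(a/\beta)\max\{b,\beta\}.\tag{3}$$

**Lemma 4 (Collision Inequality).** *For every distribution $P$ on $[R]$,*
$$\sum_\sigma P(\sigma)\max_\tau\big(\mathbf 1[\sigma=\tau]-\lambda P(\tau)\big)\le c.$$

*Proof.* Let $\sigma_0$ minimize $P$. The inner maximum equals $\max\{1-\lambda P(\sigma),-\lambda P(\sigma_0)\}$.

If the first term attains this maximum for every $\sigma$, the sum is $1-\lambda\sum_\sigma P(\sigma)^2\le1-\lambda/R$. The inequality $1-\lambda/R\le c$ is equivalent to $(2\lambda-R)^2\ge2R$, which holds.

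Otherwise the second term is larger for some $\sigma_1$. Then $\sigma_1\ne\sigma_0$ and $\lambda P(\sigma_1)>1$. These two symbols together contribute at most $P(\sigma_0)-\lambda P(\sigma_0)P(\sigma_1)\le0$. Each of the other $R-2$ symbols contributes at most $\max_t t(1-\lambda t)=1/(4\lambda)$. ∎

### 4.3 Binary Hashes and Moderate Densities

This section treats the case where $R=2$ or $\lambda<p$. Every point gets a short *label*, used to decide what to keep, and a short *record*, used to answer the query.

**Lemma 5 (Labels and Records).** *There are labels and records of $\Lambda^{O(1)}$ bits with the following properties.*

1. *For $B\ge9p^4$, a rule selects two members of any multiset $S$ of $B$ stream points from their labels alone. With probability $0.99$ over the labels, for every $S$ and each selected $x$,*
$$z_x^p\le CM\max\Big\{\frac1B\sum_{y\in S}z_y^p,\ \mu\Big\}.$$
2. *A record of $x$, made with fresh randomness, gives an estimate $Z$ with $\mathbb EZ=z_x^p$ and $\mathbb EZ^2\le e\,z_x^p\max\{z_x^p,\mu\}$.*

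*Proof.* Let $b$ be the mean of $z_y$ over $S$. By Jensen's inequality, property 1 follows if the selected points satisfy
$$z_x\le(1+O(1/p))\,(a/\beta)\max\{b,\beta\}.\tag{4}$$
We use the fact that the two smallest of $B$ nonnegative numbers are at most $B/(B-1)$ times the mean.

*Case $R=2$.* Here $a/\beta=2$. Use the alphabet $\{0,1\}$ and let $\bar q$ be the complement of $q$, so that $z_x=\|x-\bar q\|^2/n$. The label is $Gx$, for a common random sign matrix $G$ with $O(p^2\Lambda)$ rows. With probability $0.99$, it preserves all the values $\|x-\bar q\|^2$ within $1\pm\frac1{2p}$, up to a common scale.

Let $g$ be the centroid of the labels in $S$, and let $V$ be their mean squared distance from $g$. Select the two labels closest to $g$. Each satisfies
$$\|Gx-G\bar q\|^2\le\frac{2B}{B-1}\big(V+\|g-G\bar q\|^2\big)=\frac{2B}{B-1}\cdot\frac1B\sum_{y\in S}\|Gy-G\bar q\|^2.$$
This gives (4).

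A record contains $p$ groups of $2p$ inner products $\langle w,x\rangle$ with fresh sign vectors $w$. These vectors come from the shared randomness, indexed by the serial number of the record. Each value $\langle w,x-\bar q\rangle^2/n$ has mean $z_x$ and variance at most $2z_x^2$. The product of the $p$ group means is unbiased for $z_x^p$ and has second moment at most $(1+1/p)^pz_x^{2p}$.

*Case $R\ge3$ and $\lambda<p$.* By (2), $\beta\ge c/\lambda\ge1/(4p^2)$. The label is the restriction of $x$ to $O(p^6\Lambda)$ common random coordinates. By Hoeffding's inequality, with probability $0.99$ this changes every $z_x$ by at most $\beta/p$.

Let $P_j$ be the distribution of label coordinate $j$ over $S$. Define the score of $x$ to be the mean over $j$ of $\max_\tau(\mathbf 1[x_j=\tau]-\lambda P_j(\tau))$. Scores are at least $-\lambda$, and their mean over $S$ is at most $c$ by Lemma 4. Select the two smallest. They are at most
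$$c+\frac{c+\lambda}{B-1}\le c+\frac\beta p.$$
Taking $\tau=q_j$ in each coordinate gives $z_x\le\lambda b+c+(\lambda+2)\beta/p$. Together with (2) and (3), this gives (4).

A record contains $p$ groups of $\lceil p/\beta\rceil$ fresh random coordinates of $x$. The match fraction of a group has mean $z_x$ and second moment at most $z_x(z_x+\beta/p)$. Take the product of these fractions. ∎

**The Sketch.** Keep buffers $S_0,S_1,\dots$ of capacity $B=\Theta(M\Lambda/\epsilon^2+p^4)$. A member of $S_\ell$ has weight $w_\ell=2^\ell/B$. When a point arrives, insert $B$ copies of it into $S_0$ one at a time, with independent records. Whenever a buffer fills, remove the two members selected by Lemma 5 and move one of them, chosen by a fair coin, to the next buffer. To answer a query, sum the estimates from the stored records with their weights.

**Proposition 6.** *With probability at least $0.95$, this sketch estimates $F$ within $2\epsilon F_*$. It uses $O(M\epsilon^{-2}\Lambda^C)$ bits.*

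*Proof.* Compaction preserves total weight. A full buffer therefore has $Bw_\ell\le N$, and there are $O(\Lambda)$ buffers. This gives the memory bound.

Condition on labels satisfying Lemma 5. Let $X$ be the weighted sum of $z_x^p$ over the stored copies and the copies not yet inserted. It starts at $F$. A compaction of $x,y$ at level $\ell$ changes it by $\pm w_\ell(z_x^p-z_y^p)$ with equal probability, so $X$ is a martingale. Stop it if it exceeds $2F_*$.

Before it stops, the mean of $z_y^p$ in a full buffer $S_\ell$ is at most $2F_*/(Bw_\ell)$. The same bound holds for $\mu$. Every selected copy thus satisfies
$$w_\ell\max\{z_x^p,\mu\}\le\nu,\qquad\text{where }\nu=2CMF_*/B.\tag{5}$$
The squared increment is at most $\nu w_\ell(z_x^p+z_y^p)$.

Let $I_\ell$ be the sum of $w_\ell z_x^p$ over all copies that ever enter $S_\ell$. Then $I_0=F$, and the fair coins give $\mathbb EI_{\ell+1}\le\mathbb EI_\ell$. The stopped martingale therefore has variance $O(\nu F\Lambda)$. For a large enough constant in $B$, its final value is within $\epsilon F_*$ of $F$ with probability $0.99$. In that event it was never stopped.

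Condition on such a run. Every stored copy, of weight $w$, has $w\max\{z_x^p,\mu\}\le2\nu$. For promoted copies this follows from (5), and for copies in $S_0$ it follows from $w=1/B$. The records are independent of the run. The output therefore has mean $X$ and variance at most $2e\nu X=O(\nu F_*)$. Apply Chebyshev's inequality once more. ∎

### 4.4 Small Densities

It remains to treat $R\ge3$ and $\lambda\ge p\ge2$. The labels of Lemma 5 could now cost a power of $1/\beta$ for every sample. We replace them by a few shared tables of size $n\times R$. These are affordable because (2) gives
$$M\ge(a/\beta)^2\ge R/(3\beta).\tag{6}$$

For a string $x$, let $e_x$ be the table with ones at the positions $(j,x_j)$ and zeros elsewhere. For $P\in[0,1]^{n\times R}$, let $P(q)=\frac1n\sum_jP[j,q_j]$. Set
$$\theta=\frac1{2\lambda},\qquad\eta=\frac R{p\lambda},\qquad\psi_1(t)=\max\{1+\theta-\lambda t,0\},\qquad\psi_2(t)=\frac1{p(1+\lambda t)}.$$
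The function $\psi=\psi_1+\psi_2$ is decreasing on $[0,1]$ and takes values in $[0,2]$. Since $R\ge3$, we have $R/\lambda\le12c\le6a$. Define a concave potential and its derivative toward $e_x$:
$$\Phi(P)=\frac1n\sum_{j,\sigma}\int_0^{P[j,\sigma]}\psi(t)\,dt,$$
$$D(P,x)=\langle\nabla\Phi(P),e_x-P\rangle=\frac1n\sum_j\Big(\psi(P[j,x_j])-\sum_\sigma P[j,\sigma]\,\psi(P[j,\sigma])\Big).$$

**Assigning Levels.** Keep tables $P_0,P_1,\dots$, initially zero. When the $t$th point $x$ arrives, do the following for each $\ell$ with $2^\ell\le t$. Put $\gamma=2^{-\ell}$ and form
$$P'=(1-\gamma)P_\ell+\gamma e_x.$$
If $D(P',x)\le\eta$, the table *accepts* $x$ and stays unchanged. Otherwise it *rejects* $x$, and we replace $P_\ell$ by $P'$ with entries rounded down to multiples of $\gamma/(4p\lambda)$.

Table 0 always accepts, since $D(e_x,x)=0$. The *level* of $x$ is the largest $\ell$ that accepts it. Let $Q_x$ be the corresponding $P'$, and put $u_j=1+\lambda Q_x[j,x_j]$. These quantities are used only while $x$ is being processed.

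**Lemma 7 (Level Sizes).** *At most $O(2^\ell\Lambda)$ points have level $\ell$.*

*Proof.* We have $P'-P_\ell=\frac\gamma{1-\gamma}(e_x-P')$ for $\ell\ge1$. At a rejection, concavity gives
$$\Phi(P')-\Phi(P_\ell)\ge\langle\nabla\Phi(P'),P'-P_\ell\rangle\ge\gamma\eta.$$
Rounding loses at most $2R\gamma/(4p\lambda)=\gamma\eta/2$. On the other hand,
$$0\le\Phi\le R\left(\frac{(1+\theta)^2}{2\lambda}+\frac{\ln(1+\lambda)}{p\lambda}\right)\le\eta\big(p+\ln(1+\lambda)\big).$$
Table $\ell$ therefore rejects $O(2^\ell\Lambda)$ points. A point of level $\ell$ either was rejected by table $\ell+1$ or arrived before time $2^{\ell+1}$. ∎

The next lemma shows that an accepted point contributes little to any query and has few rare symbols.

**Lemma 8 (Accepted Points).** *Let $x$ have level $\ell$, and put $Y=(MF_*/2^\ell)^{1/p}$. Then*
$$a\le Y,\qquad\lambda Q_x(q)\le Y,\qquad z_x\le\Big(1+\frac{18}p\Big)Y,\qquad\frac1n\sum_j\frac1{u_j}\le12pa.$$

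*Proof.* By induction on the stream, $Q_x\le\sum_y\omega_ye_y$ entrywise, for weights on the stream items with $0\le\omega_y\le2^{-\ell}$ and $\sum_y\omega_y\le1$. Rounding down preserves this property. Jensen's inequality gives $Q_x(q)^p\le F/2^\ell$. Since $2^\ell\le N$, we also have $\beta^p\le F_*/2^\ell$. Hence $a\le Y$, and (3) gives
$$\lambda Q_x(q)+c\le Y.\tag{7}$$

Let $H=(1+\theta)^2/(4\lambda)$, so that $t\psi_1(t)\le H$. Because $\lambda\ge p$,
$$RH-\theta=c+\frac{R(2\theta+\theta^2)}{4\lambda}\le c+\eta.$$
We claim that for every $t\in[0,1]^R$ and all symbols $\sigma,\tau$,
$$\mathbf 1[\sigma=\tau]-\lambda t_\tau\le c+\eta+\psi_1(t_\sigma)-\sum_{\sigma'}t_{\sigma'}\psi_1(t_{\sigma'}).\tag{8}$$
If $\sigma=\tau$, use $1-\lambda t_\sigma\le\psi_1(t_\sigma)-\theta$ and bound the sum by $RH$. If $\sigma\ne\tau$, the term for $\sigma$ in the sum is at most $\psi_1(t_\sigma)$, and the term for $\tau$ is at most $\lambda t_\tau$. The remaining terms total at most $(R-2)H\le RH-\theta$. This proves (8).

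Since $t\psi_2(t)\le1/(p\lambda)$, the contribution of $\psi_2$ to $D(Q_x,x)$ is at least $-\eta$. The contribution of $\psi_1$ is therefore at most $2\eta$. Average (8) over the rows of $Q_x$, with $\sigma=x_j$ and $\tau=q_j$. We obtain
$$z_x\le\lambda Q_x(q)+c+3\eta\le Y+18a/p,$$
which gives the third bound. Finally, the definition of $D$ gives
$$\frac1{pn}\sum_j\frac1{u_j}\le D(Q_x,x)+RH+\eta\le\frac{2R}\lambda\le12a.\qquad∎$$

**Storing Points.** Let $B=\Theta(p^2\Lambda M/\epsilon^2)$ be a power of two, and let $r=\lceil p/a\rceil$. A *record of precision $i$* consists of $p$ independent lists. To make a list, draw $r2^i$ uniform coordinates with replacement and keep those with $u_j\le2^i$. For each coordinate kept, store $j$, $x_j$, and whether $u_j\le2^{i-1}$.

For a point of level $\ell$ and each $i=0,\dots,\lceil\log_2(1+\lambda)\rceil$, put
$$\rho=\frac B{2^\ell4^i}.$$
If $\rho\ge1$, store $\rho$ independent records of precision $i$. Otherwise store one with probability $\rho$. Each record has weight $1/\rho$.

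**Answering Queries.** For list $v$ of a record, let $A_v$ be the number of stored coordinates that match $q$, divided by $r2^i$. Define $A_v'$ in the same way, counting only coordinates with $u_j\le2^{i-1}$. The value of the record is
$$Z=\prod_{v=1}^pA_v-\prod_{v=1}^pA_v'.$$
Return the weighted sum of these values.

**Proposition 9.** *With probability at least $0.95$, this sketch estimates $F$ within $\epsilon F_*$. It can be run in $O(M\epsilon^{-2}\Lambda^C)$ bits.*

*Proof.* Fix a point of level $\ell$ and write $z=z_x$. Let $z^{(i)}$ be the fraction of coordinates with $x_j=q_j$ and $u_j\le2^i$. Then $z^{(-1)}=0$, and $z^{(i)}=z$ at the highest precision. Independence of the lists gives
$$\mathbb EZ=(z^{(i)})^p-(z^{(i-1)})^p.$$
These differences sum to $z^p$, so the output is unbiased.

To bound the variance, put $y=z^{(i)}-z^{(i-1)}$. Clearly $y\le z$. Lemma 8 also gives
$$2^{i-1}y\le\frac1n\sum_{j:\,x_j=q_j}u_j\le z+\lambda Q_x(q)\le11Y.$$
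Let $s=1/(r2^i)$, which is at most $Y2^{-i}/p$. We conclude that
$$y+s\le23Y2^{-i},\qquad y(z+s)\le23zY2^{-i},\qquad z+s\le(1+19/p)Y.\tag{9}$$

Now $\mathbb E(A_v-A_v')^2\le y(y+s)$ and $\mathbb EA_v^2\le z(z+s)$. Also,
$$0\le Z\le\sum_v(A_v-A_v')\prod_{v'\ne v}A_{v'}.$$
By Cauchy–Schwarz, independence and (9),
$$\mathbb EZ^2\le p^2z^{p-1}\cdot(y+s)\cdot y(z+s)\cdot(z+s)^{p-2}\le Cp^2z^pY^p4^{-i}.$$
This step uses $p\ge2$. The records for this point and precision contribute variance at most
$$\frac{\mathbb EZ^2}\rho\le\frac{Cp^2MF_*}B\,z^p.$$
The levels are determined by the strings, so all these contributions are independent. Summing over points and precisions gives variance $O(p^2\Lambda MF_*^2/B)$. For a large enough constant in $B$, the error is at most $\epsilon F_*$ with probability $0.99$.

It remains to count bits. There are $O(\Lambda)$ tables, each with $nR$ entries of $O(\Lambda)$ bits. By (6) they fit in the stated bound. By Lemma 8, the fraction of coordinates with $u_j\le2^i$ is at most $12pa2^i$. A record thus has $O(p^34^i)$ entries in expectation, including a header with $\ell$ and $i$. After multiplying by $\rho$, a point of level $\ell$ costs $O(p^3B/2^\ell)$ entries per precision. Lemma 7 gives $O(p^3B\Lambda^3)$ expected entries in total, each of $O(\Lambda)$ bits. Abort if the count exceeds 100 times this bound. By Markov's inequality, this happens with probability at most $0.01$. ∎

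Lemma 3 and Propositions 6 and 9 complete the proof of part 1 of Theorem 1.

### 4.5 Lower Bounds

Let $T$ be the largest odd integer at most $(50\epsilon)^{-2}$. Then $T\ge3$ and $T=\Omega(\epsilon^{-2})$. In each case below we encode a uniform matrix $u\in\{\pm1\}^{m\times T}$, with $m=\Omega(M)$, as a dataset. We give fixed queries $q_{it}$ whose density is at least $\mu$ and depends only on $u_{it}$. The two possible densities differ by more than $2\epsilon$ times the larger one. A sketch then recovers each bit with probability $2/3$, so it has $\Omega(mT)$ bits.

For $r\in\{\pm1\}^T$, let $f_i(r)=\operatorname{sign}\big(\sum_tu_{it}r_t\big)$. For uniform $r$,
$$\Pr[f_i(r)=r_t]=\frac12+u_{it}\kappa,\qquad\kappa=2^{-T}\binom{T-1}{(T-1)/2}.$$
The usual bounds on central binomial coefficients give
$$16\epsilon<\frac1{3\sqrt T}\le\kappa\le\frac14.\tag{10}$$

**The Case $p=1$, $R\ge3$.** Let $m=\lfloor1/(4\mu)\rfloor$, and index coordinates by $[m]\times\{\pm1\}^T$. Name three symbols $+1,-1,0$. The dataset is the single string with symbol $f_i(r)$ at $(i,r)$. The query $q_{it}$ has symbol $r_t$ at $(i,r)$ and symbol 0 outside block $i$. Its density is $(\frac12+u_{it}\kappa)/m$, which lies in $[\mu,1/m]$. The gap is $2\kappa/m>2\epsilon/m$, as required.

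**The Main Case.** Now $M=(a/\beta)^p$ with $a=a_R(\beta)$. We have $M\ge2$, because either $M=1/\mu$, or $\beta<1/R$ and concavity gives $a/\beta\ge R$.

Consider three types of random pairs $(X,Y)$ of symbols. In the table, $X'$ comes from an independent pair of the same type.

| Type | Law of $(X,Y)$ | $\Pr[X'=Y]$ | $\Pr[X=Y]$ |
|---|---|---|---|
| Constant | $X=Y=1$ | $1$ | $1$ |
| Uniform | $X=Y$, uniform in $[R]$ | $1/R$ | $1$ |
| Sparse | With probability $\alpha$, $X=Y$ is uniform in $\{3,\dots,R\}$. Otherwise $(X,Y)=(1,2)$. | $\alpha^2/(R-2)$ | $\alpha$ |

For $R=2$ we allow only $\alpha=0$, with both probabilities zero. Sparse types trace the curved part of $a_R$. The linear part joins the sparse type with $\alpha=1-\sqrt{2/R}$ to the uniform type. The flat part joins the uniform type to the constant type. Hence some mixture of types has the two averages $\beta$ and $a$.

Let $m=\lceil M\rceil$. Generate a random coordinate as follows. Draw a type from this mixture, then draw $2m$ independent pairs $(X_{i,\pm1},Y_{i,\pm1})$ of that type. Independently draw a uniform $r\in\{\pm1\}^T$ and a coin with heads probability
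$$\zeta=\frac a{2p(a-\beta)}.$$
We have $\zeta\le1$, since $(\beta/a)^p\le\frac12\le(1-\frac1{2p})^p$.

On tails, the point $x_i$ has symbol $X_{i,+1}$ and the query $q_{it}$ has symbol $Y_{i,+1}$. On heads, their symbols are $X_{i,f_i(r)}$ and $Y_{i,r_t}$. Neither the coordinate distribution nor the queries depend on $u$. For $j\ne i$ we get $k(x_j,q_{it})=\beta$, while
$$k(x_i,q_{it})=a-\zeta(a-\beta)\Big(\frac12-u_{it}\kappa\Big)=a\left(1-\frac{1/2-u_{it}\kappa}{2p}\right).$$
This value lies in $(\beta,a]$, so $\mu<K(q_{it})\le2\mu$. Its two possible values are at least $a(1-\frac1{2p})$ and differ by $a\kappa/p$. Their $p$th powers differ by at least $a^p\kappa/2$. Since $a^p=M\mu$ and $m\le2M$, the densities differ by at least $\mu\kappa/4$. This exceeds $4\epsilon\mu$ by (10).

The coordinate distribution has finite support, and both the promise and the gap hold strictly. We may therefore approximate its probabilities by rationals and repeat coordinates, without affecting the decoding. This gives an instance of ordinary Hamming similarity.

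**The Angular Kernel.** Here $M=\min\{2^p,1/\mu\}$. Let $m=\lfloor M/2\rfloor$, take orthonormal vectors $e_{it}$ for $i\in[m]$ and $0\le t\le T$, and let $\sin\phi=1/(2p)$. Put
$$x_i=\cos\phi\,e_{i0}+\frac{\sin\phi}{\sqrt T}\sum_{t=1}^Tu_{it}e_{it},\qquad q_{it}=\cos\phi\,e_{i0}+\sin\phi\,e_{it}.$$
Points in other blocks have collision probability $1/2$ with $q_{it}$. Within the block,
$$\|x_i-q_{it}\|=\frac1{2p}\sqrt{2-2u_{it}/\sqrt T}\le\frac1p.$$
The angle is at most $\pi/(2p)$, so $k^p(x_i,q_{it})\ge1/2$. Hence $\mu\le\frac1{2m}\le K(q_{it})\le\frac2m$.

The two possible distances differ by at least $1/(p\sqrt{2T})$, and so do the corresponding angles. The densities therefore differ by at least $1/(2\pi m\sqrt{2T})>4\epsilon/m$. This completes the proof of Theorem 1. ∎

## 5 Discussion

### 5.1 The Role of the Hash Range

If $\widetilde K$ and $K$ were always comparable, as the informal comparison in [1] assumes, about $R^p/\epsilon^2$ counters would suffice at every density. Theorem 1 shows that this memory is attainable for $R=2$, up to logarithms, by a different sketch. For $R\ge3$ it is unattainable by any sketch, since $M\to\infty$ as $\mu\to0$. The theorem also shows that, in the worst case, finite range helps only below density $R^{-p}$.

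### 5.2 Deletions and Computation

The optimal sketches handle insertions only, and we have not optimized their running time. Signed RACE is mergeable and supports deletions. For even $p$ and $R\ge3$, its number of counters is within $O\big((R/(R-2))^{p/2}\big)$ of $M/\epsilon^2$. This factor is constant when $p=O(R)$. We leave open whether deletions can be supported in $\widetilde O(M/\epsilon^2)$ bits for all parameters.

Signed RACE also helps when the range is infinite. Compared with the rehashed bound of [1], it reduces the density factor in the memory from $\mu^{-2}$ to $\mu^{-1}$, and in the number of rows from $\mu^{-2}$ to $\mu^{-1/2}$. This covers the exponential LSH kernels of [20], since each is the square of the same kernel at twice the bandwidth.

## 6 Conclusion

The range of a locality sensitive hash changes the memory needed to estimate its kernel density. The worst-case cost is $M(R,p,\mu)/\epsilon^2$ bits up to polylogarithmic factors, and a single pass attains it in every dimension. The lower bound and the sampling rules both come from one extremal quantity: how often a point can collide with its own query while rarely colliding with the others.
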